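# Multiclass Learning from Networked Examples

Claude

*Autonomous unpublished manuscript*

### The DS Dimension Suffices When Objects Can Be Recombined, and Fails When They Cannot

**Abstract.** Training examples are often built from shared objects and are therefore dependent. Existing guarantees for such *networked examples* rely on uniform convergence or on independent subsamples. The first tool is unavailable for general multiclass and partial concept classes, and the second can discard almost all the data. We determine the realizable sample complexity of these classes up to logarithmic factors.

Suppose that each example uses $r$ objects, each object occurs in at most $k\ge2$ examples, and the class has DS dimension $d$. Extracting an independent subsample gives the bound $O(kdr/\varepsilon)$. When instances are tuples of object features, we show that $\tilde O(kd\log r/\varepsilon)$ examples suffice, an exponential improvement in $r$. When instances are unknown functions of their objects, the sample complexity is $\tilde\Theta(kd(r+1/\varepsilon))$. In this second model the DS dimension no longer characterizes learnability. For every $k$, some class of DS dimension at most two is learnable when each object is used $k$ times, but not when it is used $k+1$ times.

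## 1 Introduction

Many training sets are assembled from a common stock of objects. A rating combines a viewer, a film and a cinema, and a funding application combines the members of a team. Even if the objects are independent, two examples that share an object are not.

**Networked Examples.** Wang, Guo and Ramon [23] describe such data by a hypergraph, with objects as vertices and examples as edges. They ask for its *effective sample size*, the number of independent examples that it is worth. The matching number $\nu$ is an immediate lower bound. They show that the fractional matching number $\nu^*$, which can be far larger, is attainable for mean estimation and for empirical risk minimization over classes with small uniform covers.

**Learning without Uniform Convergence.** General multiclass learning lies outside this theory. With independent examples, a multiclass class is learnable exactly when its DS dimension is finite [7, 3], even though uniform convergence may fail [6]. Partial concept classes, which express assumptions such as margins, behave similarly [1]. The known learners are analyzed by leave-one-out or compression arguments. These need a held-out training example to behave like a fresh one, which it need not do once objects are shared. The following question has, to our knowledge, remained unanswered.

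> *How many networked examples are needed to learn a class of DS dimension $d$? Does a finite DS dimension guarantee learnability at all?*

**Technical Contributions.** The answer depends on whether the learner can recombine the objects it has seen into new unlabeled instances.

**The first contribution** concerns *transparent* samples, in which an instance is the tuple of its objects' features. We give a learner with error $d/\nu^*$ up to logarithmic factors, on every hypergraph. It links the training set to the test instance through about $\log\log r$ layers of recombined instances.

**The second contribution** concerns *opaque* samples, in which an instance is an unknown function of its objects. We prove nearly matching upper and lower bounds, in which $r$ enters additively. The worst-case error stays at least $1/3$ until the sample size reaches order $kdr$. It then falls to $\tilde O(r^{-1/2})$ within a further constant factor.

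**The third contribution** is a strict hierarchy for opaque samples. Each additional use of an object makes fewer classes learnable, already in DS dimension two.

## 2 Preliminaries

Logarithms are natural unless marked, and $C$ denotes an absolute constant. We make the usual measurability assumptions. They are automatic on countable spaces, which is where all our lower bounds live.

### 2.1 Hypergraphs and Fractional Matchings

A hypergraph $G$ consists of a finite vertex set $V$ and a list of $N$ nonempty edges covering $V$. Edges may repeat. It has *arity* at most $r$ if every edge has at most $r$ vertices. It is *read-$k$* if every vertex lies in at most $k$ edges. The matching number $\nu$ is the largest number of pairwise disjoint edges.

A *fractional matching* gives the edges weights $w_e\ge0$ with $\sum_{e\ni v}w_e\le1$ for every $v$. We write $W=\sum_e w_e$ and $\pi=w/W$. An edge drawn from $\pi$ contains any given vertex with probability at most $1/W$. The largest possible $W$ is $\nu^*$. A read-$k$ hypergraph admits every $W\le N/k$.

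**Fact 2.1** (Finner [10]; see also [23, Lemma 4]). *Let $(\omega_v)_{v\in V}$ be independent, and let $F_e\ge0$ be a function of $\omega_e=(\omega_v)_{v\in e}$. For every fractional matching $w$,*
$$\mathbb E\prod_eF_e^{w_e}\le\prod_e(\mathbb EF_e)^{w_e}.$$

**Lemma 2.2.** *Let $\xi_e\in\{0,1\}$ be a function of $\omega_e$ with mean $q$, for each edge $e$ in a family $R$. With probability at least $1-e^{-t}$,*
$$q\sum_{e\in R}w_e\le2\Big(\sum_{e\in R}w_e\xi_e+t\Big).$$

Appendix A.1 contains the proof. Independent indicators are the special case of disjoint edges with unit weights.

### 2.2 Dimension, Weak Learners and Boosting

A *pseudo-cube* is a nonempty finite set of label vectors in which every vector has, for every coordinate, a neighbor differing from it in exactly that coordinate. The *DS dimension* of a class $\mathcal H$ is the largest $d$ such that the restriction of $\mathcal H$ to some $d$ instances contains a pseudo-cube.

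For a class of partial binary concepts, we count only the concepts defined on all $d$ instances. A binary pseudo-cube is a full cube, so this gives the VC dimension of [1]. Below, a *class* is either a total multiclass class or a partial binary class, and *dimension* means the corresponding quantity.

A list of examples is *realizable* if some concept is defined and correct on all of it. Call $m$ a *weak sample size* if some deterministic learner $\mathsf A$, which ignores the order of its input, satisfies
$$\mathbb E_{S\sim D^m}\operatorname{err}_D(\mathsf A(S))\le1/256$$
for every distribution $D$ on a realizable list. Ignoring the order costs little, since a plurality vote over all orderings at most doubles the expected error.

**Fact 2.3.** *There is an absolute constant $C_0$ such that $C_0d$ is a weak sample size for every class of dimension at most $d$, where $d\ge1$.*

For partial classes this follows from the one-inclusion bound [13, 1]. For multiclass classes it is due to Pabbaraju [19], improving the bound $\tilde O(d^{3/2})$ of [3]. Our two learning theorems are stated in terms of $m$ and do not depend on this fact.

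A *plan* for a list of examples is a sequence $S=(S_1,\dots,S_T)$ of multisets, each consisting of $m$ positions in the list. Running $\mathsf A$ on them gives the plan's $T$ *voters*. A *majority vote* returns the label chosen by more than half of the participating voters, or a fixed label if there is none.

**Lemma 2.4** (Boosting; cf. [11, 8]). *Every nonempty realizable list has a plan for which at most a $2^{-T}$ fraction of the list is misclassified by $T/4$ or more voters.*

This is also proved in Appendix A.1. Both of our learners assume $W\ge8m$ and use the parameters
$$u=W/m,\qquad T=\text{the least even integer}\ge\log_2u,\qquad\Lambda=mT\log(2eu).$$
These satisfy
$$2^{-T}\le1/u,\qquad mT\le5W/8,\qquad\Lambda=O(m\log^2u).\tag{1}$$
A list of length $\ell\le W$ has at most $\binom{\ell+m-1}{m}^T\le e^\Lambda$ plans.

## 3 Multiclass Learning over Networked Examples

### 3.1 Formal Problem Definition

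**Opaque Samples.** The vertices carry independent random variables $\omega_v$. Edge $e$ produces the instance $X_e=g_e(\omega_e)$, and every $X_e$ has the same law $P$. This is the notion of networked random variables in [23, Definition 1].

Labels are given by a target $c^*\in\mathcal H$ that is defined $P$-almost everywhere. The learner receives $G$ and the examples $(X_e,c^*(X_e))$. It does not know the maps $g_e$ or the laws of the $\omega_v$. Its error is the probability of mislabeling an independent instance from $P$. Learners may be randomized and improper.

**Transparent Samples.** This special case is the feature model of [23, Section 2], with examples of a common shape. Every vertex has a type, and the unknown law of its feature $\omega_v$ depends only on that type. A *tuple* is a sequence of $r$ distinct vertices with a prescribed sequence of types. Every edge is a tuple, and $X_e=\omega_e$. A test instance consists of $r$ fresh features.

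One type gives i.i.d. objects, and $r$ types give $r$-partite data. Any known preprocessing of the features can be absorbed into the class.

**Sample Complexity.** Let $N_{\rm op}(d,r,k,\varepsilon)$ be the least number with the following property. For every class of dimension at most $d$, and every read-$k$ hypergraph of arity at most $r$ with at least that many edges, some learner has expected error at most $\varepsilon$ on all opaque samples. Define $N_{\rm tr}$ in the same way for transparent samples.

### 3.2 Prior Work and Challenges

Two existing methods bear on this problem.

1. *Independent subsamples.* Disjoint edges give i.i.d. examples, and a greedy choice finds at least $N/(kr)$ of them. The optimal i.i.d. learners [1, 19] then give the bound $O(kdr/\varepsilon)$ in both models. Fractional coloring [16, 21] does not improve on this, because its effective sample size never exceeds $\nu$ [23].
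2. *Weighted empirical risk minimization.* Lemma 2.2 and a union bound give error $O(\log|\mathcal H|/\nu^*)$ for finite classes, and [23] works with covers. The dimension of a multiclass class bounds neither quantity.

**Core Technical Problem.** Consider the *clique design*, which has $N$ edges and one vertex for each pair of edges. It is read-2, with $r=N-1$, $\nu=1$ and $\nu^*=N/2$. A hypothesis that stores a single training example shares an object with every other training example. It can therefore treat the training set differently from fresh data, and even compression to one example does not imply generalization.

## 4 Main Results

### 4.1 Overview

Call two vertices *twins* if they lie in exactly the same edges. Let $\bar r\le r$ be the largest number of twin classes within an edge.

**Theorem 4.1** (Transparent samples). *Let $m$ be a weak sample size for $\mathcal H$, and let $G$ have a fractional matching of weight $W\ge8m$. Some learner has expected error at most*
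$$C\,\frac{m\log^2(W/m)\,\log(2\bar r)}{W}$$
*on every transparent sample over $G$.*

In a read-$k$ hypergraph, a twin class within an edge is determined by at most $k-1$ other edges, so $\bar r\le N^{k-1}$. The error is therefore $O(dk^2\log^3N/N)$ whatever the arity. On the clique design it is $\tilde O(d/N)$.

**Theorem 4.2** (Opaque samples). *Let $m$ be a weak sample size for $\mathcal H$. Let $G$ have arity at most $r$ and a fractional matching of weight $W\ge8mr$. There is a learner such that, on every opaque sample over $G$, with probability at least $1-\delta$ its error is at most*
$$C\Big(\frac Wm\Big)^{4mr/W}\,\frac{m\log^2(W/m)+\log(1/\delta)}{W}.$$

The next theorem shows that a condition of this kind on $W$ is necessary.

**Theorem 4.3** (Matching barrier). *Let all edges of $G$ have the same size, and let $d>\nu(G)$. There is a finite class of dimension at most $d$ for which every learner has expected error at least $1/3$ on some opaque sample over $G$. The class can be taken to be partial binary or total multiclass.*

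At constant accuracy, the worst-case effective sample size of opaque data is thus $\Theta(\nu)$ on every uniform hypergraph, however large $\nu^*$ is.

**Theorem 4.4** (Strict hierarchy). *For every $k\ge1$ there is a countable total class of DS dimension at most two with both of the following properties.*

*(a) A single learner has expected error at most $2k^2\log N/N$ on every opaque read-$k$ sample of $N>k$ examples, whatever the arity.*

*(b) For every $N>k$ there is a read-$(k+1)$ hypergraph with $N$ edges over which every learner has expected error at least $1/3$ on some opaque sample.*

### 4.2 Sample Complexity

**Corollary 4.5.** *Let $d,k\ge2$, $r\ge1$ and $0<\varepsilon\le1/20$. Up to absolute constants,*
$$\frac{kd}{\varepsilon}\ \lesssim\ N_{\rm tr}\ \lesssim\ \frac{kd\log(2r)}{\varepsilon}\,\log^2\frac{\log(2r)}{\varepsilon},$$
$$kd\Big(r+\frac1\varepsilon\Big)\ \lesssim\ N_{\rm op}\ \lesssim\ kd\Big(r\log\frac1\varepsilon+\frac1\varepsilon\log^2\frac1\varepsilon\Big).$$
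*Moreover, for every fixed $a\in(0,1)$, we have $N_{\rm op}=\Theta_a(kdr)$ whenever $\varepsilon\ge r^{-a}$.*

The calculation appears in Appendix A.3.

**Discussion: What Is Left Open?** We do not know whether the logarithmic factors are necessary, including the factor $\log(2\bar r)$ in Theorem 4.1. That theorem is a bound in expectation, and its learner is not computationally efficient. All our results concern realizable learning.

## 5 Algorithm Framework: Boosting over Shared Objects

### 5.1 Transparent Samples: Proof of Theorem 4.1

We construct distributions $\mu_0,\dots,\mu_J$ on tuples, leading from labeled edges to tuples that share nothing with them. The disagreement between two concepts will roughly double at worst from one level to the next, apart from a penalty that the learner can compute for each concept.

Put $n=\lfloor W/3\rfloor\ge W/5$. All choices of vertices below respect types.

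**Spare Vertices.** Draw a list $I$ of $n$ edges independently from $\pi$. The learner uses only the labels of these edges. Let $U_0$ be their union, and call the other vertices *spare*.

Suppose each edge has $r_\tau$ vertices of type $\tau$. Summing the matching constraints over that type shows that there are at least $Wr_\tau\ge3nr_\tau$ such vertices. At least $2nr_\tau$ of them are spare.

**Templates.** A *template* is an edge with some entries replaced by blanks. For a template $a$ and a set $U$, let $a|U$ be the result of blanking every vertex outside $U$. To *fill* a template is to replace its blanks by distinct spare vertices, chosen uniformly at random.

Given $I$, define distributions on templates as follows.

- $\pi_1$ is the law of $e|U_0$, where $e\sim\pi$.
- For $j\ge1$, $\pi_{j+1}$ is the law of $a|U$. Here $a,a_1,\dots,a_n$ are i.i.d. from $\pi_j$, and $U$ is the set of vertices in $a_1,\dots,a_n$.

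Let $\mu_j$ be the law of a filled draw from $\pi_j$. Let $\mu_0$ be uniform on the list $I$, and let $\mu_\infty$ be uniform on tuples of spare vertices. Finally, let $J\ge2$ be the least integer with $\bar r\,3^{-2^{J-2}}\le1/2$. Then $2^J=O(\log(2\bar r))$.

**Configurations.** A level-$j$ *configuration* $K=(t_i^+,t_i^-)_{i\le n}$ consists of $2n$ tuples, generated in three steps.

1. For $j\ge1$, draw templates $a_i^+,a_i^-$ independently from $\pi_j$. For $j=0$, let $(a_i^+)_i=I$ and draw the $a_i^-$ independently from $\pi$.
2. Let $U\subseteq U_0$ be the set of vertices in the $a_i^+$. Regard every blank as a new vertex, distinct from all others.
3. Keep $U$ fixed. Map all other vertices that occur, old and new, into the spare vertices by a uniformly random injection. Let $t_i^\pm$ be the image of $a_i^\pm$.

The count of spare vertices guarantees that the injection exists. For an array $\Phi=(\Phi_v)_{v\in V}$ of features, let $\Phi_t$ be the instance at tuple $t$.

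**Lemma 5.1.**

*(a) Given $I$, and for a uniformly random $i$, the tuples $t_i^+$ and $t_i^-$ have laws $\mu_j$ and $\mu_{j+1}$.*

*(b) If $\Phi$ has the law of $\omega$ and is independent of $(I,K)$, the $2n$ instances $\Phi_{t_i^\pm}$ are exchangeable.*

*(c) For every $I$, we have $\mu_J\ge\mu_\infty/2$.*

*Proof.* (a) The restriction of a uniform injection is uniform. So $t_i^+$ is a filling of $a_i^+$, and $t_i^-$ is a filling of $a_i^-|U$.

(b) The whole map in step 3 is injective, because $U$ contains no spare vertex. The instances therefore have the law obtained by giving independent features to the distinct vertices and blanks of the $2n$ templates. These templates are i.i.d. for $j=0$, and i.i.d. given $I$ for $j\ge1$.

(c) Fix $I$, and let $p_j$ be the largest probability that a given vertex occurs in a draw from $\pi_j$. Then $p_1\le1/W$ and $p_{j+1}\le np_j^2$. Hence $np_j\le3^{-2^{j-1}}$.

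By induction, the vertex set of every template is a union of twin classes. In the step from $\pi_{J-1}$ to $\pi_J$, each of at most $\bar r$ classes survives with probability at most $np_{J-1}$. A draw from $\pi_J$ is therefore entirely blank with probability at least $1/2$. ∎

**The Penalty.** Let $\mathcal H_\Phi$ consist of the concepts defined on $\Phi_t$ for every tuple $t$. For $c\in\mathcal H_\Phi$, label the $2n$ instances of $K$ by $c$. Let $\mathcal F(c,K)$ be the set of majority votes of all plans for this list, so that $|\mathcal F(c,K)|\le e^\Lambda$.

For two classifiers, put
$$D^\pm(h,c)=\frac1n\big|\{i:h(\Phi_{t_i^\pm})\ne c(\Phi_{t_i^\pm})\}\big|.$$
With $\gamma_j=2^{-j/2}$, define
$$\operatorname{pen}_j(c)=\mathbb E_K\max_{h\in\mathcal F(c,K)}\big[D^-(h,c)-(1+\gamma_j)D^+(h,c)\big]_+,\qquad\operatorname{Pen}(c)=\sum_{j<J}2^{-j}\operatorname{pen}_j(c).$$
The expectation is over a level-$j$ configuration, with $I$ and $\Phi$ fixed. The penalty is computed from $c$, $I$ and $\Phi$, without knowledge of the target.

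**Lemma 5.2.** *If $\Phi$ has the law of $\omega$ and is independent of $I$, then $c^*\in\mathcal H_\Phi$ almost surely and*
$$\mathbb E\operatorname{pen}_j(c^*)\le\frac{3(\Lambda+1)}{\gamma_jn}.$$

This is a swapping argument in the style of [22], given in Appendix A.2. The next lemma takes the place of uniform convergence.

**Lemma 5.3** (Doubling). *Fix $I$, $\Phi$ and $c,c'\in\mathcal H_\Phi$. Let $\Delta_j=\mu_j\{t:c(\Phi_t)\ne c'(\Phi_t)\}$. Then*
$$\Delta_{j+1}\le2(1+\gamma_j)\Delta_j+\frac4u+\operatorname{pen}_j(c)+\operatorname{pen}_j(c').$$

*Proof.* Fix a level-$j$ configuration. Consider the examples at the tuples $t_i^+$ on which $c$ and $c'$ agree.

If there is at least one, apply Lemma 2.4 to them and let $h$ be the majority vote. Both concepts give these examples the same labels, so $h\in\mathcal F(c,K)\cap\mathcal F(c',K)$. By (1), both $D^+(h,c)$ and $D^+(h,c')$ are at most $D^+(c,c')+1/u$.

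Write $M(c)$ for the maximum in the definition of $\operatorname{pen}_j(c)$. The triangle inequality gives
$$D^-(c,c')\le D^-(h,c)+D^-(h,c')\le2(1+\gamma_j)\Big(D^+(c,c')+\frac1u\Big)+M(c)+M(c').$$
If there is no such example, then $D^+(c,c')=1$ and the same final bound is trivial. Average over $K$, using Lemma 5.1(a) and $\gamma_j\le1$. ∎

> **Algorithm 1: Prediction by recombination.**
> *Input:* a transparent sample and a test instance $x$.
>
> 1. Draw $I$, and then a tuple $t^\circ\sim\mu_\infty$.
> 2. Obtain $\Phi$ from the observed features by overwriting those at $t^\circ$ with the entries of $x$.
> 3. Among the concepts in $\mathcal H_\Phi$ that agree with the labels of $I$, choose $\hat c$ minimizing $\operatorname{Pen}$. Break ties using only $I$, $\Phi$ and those labels.
> 4. Return $\hat c(x)$.

The minimum exists, since $c^*$ is almost surely a candidate and $\operatorname{Pen}$ takes finitely many values.

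**Analysis.** Given $(I,t^\circ)$, the array $\Phi$ has the law of $\omega$. It is therefore independent of $(I,t^\circ)$. The features in $U_0$ are unchanged, so the labels of $I$ are $c^*(\Phi_e)$. Thus $\hat c$ is a function of $(I,\Phi)$, and $t^\circ$ still has law $\mu_\infty$ given $(I,\Phi)$.

Define $\Delta_j$ for the pair $\hat c,c^*$. Since $x=\Phi_{t^\circ}$, Lemma 5.1(c) bounds the conditional probability of a mistake by $2\Delta_J$.

We have $\Delta_0=0$ and $\kappa:=\prod_{j\ge0}(1+\gamma_j)<\infty$. Iterating Lemma 5.3 and using $\operatorname{Pen}(\hat c)\le\operatorname{Pen}(c^*)$ gives
$$\Delta_J\le\kappa\sum_{j<J}2^{J-1-j}\Big(\frac4u+\operatorname{pen}_j(\hat c)+\operatorname{pen}_j(c^*)\Big)\le\kappa\,2^J\Big(\frac4u+\operatorname{Pen}(c^*)\Big).$$
By Lemma 5.2 and (1),
$$\mathbb E\operatorname{Pen}(c^*)\le\frac{3(\Lambda+1)}n\sum_{j\ge0}2^{-j/2}=O\Big(\frac{\log^2u}{u}\Big).$$
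Since $2^J=O(\log(2\bar r))$, Theorem 4.1 follows. ∎

### 5.2 Opaque Samples: Proof of Theorem 4.2

The learner can no longer make new instances. Instead, we bound a vote's error using the edges disjoint from those that it stores. The full vote may leave no such edge. We show that some half of the voters leaves enough of them.

> **Algorithm 2: Boosting with a reduced committee.**
>
> 1. Draw a list $I$ of $n=\lfloor W\rfloor$ edges independently from $\pi$.
> 2. Apply Lemma 2.4 to their examples, obtaining a plan $S$.
> 3. For $\Gamma\subseteq[T]$, let $R_{S,\Gamma}$ be the family of edges disjoint from every edge used by $(S_t)_{t\in\Gamma}$. Choose $\Gamma$ of size $T/2$ maximizing $\pi(R_{S,\Gamma})$.
> 4. Return the majority vote $h_{S,\Gamma}$ of the voters in $\Gamma$.

**Lemma 5.4.** *Let $\theta=mr/W\le1/8$. The chosen committee satisfies $\pi(R_{S,\Gamma})\ge u^{-4\theta}/4$.*

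*Proof.* Let $a(e)$ count the voters that use an edge meeting $e$. Each voter uses at most $mr$ vertices, so $\mathbb E_{e\sim\pi}a(e)\le\theta T$. At least half of the $\pi$-mass therefore has $a(e)\le2\theta T\le T/4$.

For such an edge, a uniformly random committee of size $T/2$ omits all $a(e)$ voters with probability
$$\prod_{i=0}^{a(e)-1}\frac{T/2-i}{T-i}\ge3^{-a(e)}\ge9^{-\theta T}.$$
Some committee thus leaves mass at least $9^{-\theta T}/2$. Since $T\le\log_2u+2$ and $\theta\le1/8$, we have $9^{\theta T}\le2u^{4\theta}$. ∎

**Error on the Training Set.** For a plan $S$, call an edge *bad* if at least $T/4$ voters misclassify its example. Let $q_S$ be the $\pi$-mass of the bad edges. Every committee of size $T/2$ is correct on all other edges.

We use the compression argument of [17]. Fix a plan, as a collection of positions. Condition on $\omega$ and on the entries of $I$ at these positions. By (1), at least $n-mT\ge W/4$ other entries remain, and they are i.i.d. from $\pi$. Apply the independent case of Lemma 2.2 to them, and take a union bound over plans.

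The chosen plan has at most $2^{-T}n\le m$ bad entries in $I$. With probability at least $1-\delta/2$, it therefore satisfies
$$Wq_S\le8\big(m+\Lambda+\log(2/\delta)\big).\tag{2}$$

**Error on Fresh Data.** Now condition on $I$ and fix a pair $(S,\Gamma)$. The family $R_{S,\Gamma}$ is then deterministic. Condition further on the vertex variables used by the committee. This fixes $h_{S,\Gamma}$ and leaves the joint law of the examples in $R_{S,\Gamma}$ unchanged.

Apply Lemma 2.2 to their mistake indicators, and take a union bound over at most $2^Te^\Lambda$ pairs. With probability at least $1-\delta/2$, the chosen pair satisfies
$$\operatorname{err}_P(h_{S,\Gamma})\cdot W\pi(R_{S,\Gamma})\le2\big(Wq_S+\Lambda+T+\log(2/\delta)\big).$$
Combining this with (1), (2) and Lemma 5.4 proves Theorem 4.2. ∎

## 6 Lower Bounds for Opaque Samples

### 6.1 Classes from Secret Sharing

Let $B$ be a finite set of *bases*. For every $b\in B$, fix a family $\mathcal A_b$ of subsets of $B$ containing $b$, called its *authorized sets*.

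A *key* $(y,s)$ consists of labels $y\in\{0,1\}^B$ and bits $s_{b,A,a}$, for $b\in B$, $A\in\mathcal A_b$ and $a\in A$, subject to
$$\bigoplus_{a\in A}s_{b,A,a}=y_b.$$
The instance with base $a$ is
$$x_s(a)=\big(a,\ (s_{b,A,a})_{(b,A):\,a\in A}\big).$$
Each key defines a partial concept with domain $\{x_s(a):a\in B\}$, which gives $x_s(a)$ the label $y_a$.

**Lemma 6.1.**

*(a) Suppose some instances lie in the domain of one concept, and their bases include a set in $\mathcal A_b$. Then these instances determine the label of the one with base $b$.*

*(b) Let $B_0\subseteq B$ and $b\notin B_0$, and suppose $B_0\cup\{b\}$ contains no set in $\mathcal A_b$. For a uniformly random key, $y_b$ is uniform given the instances with bases in $B_0\cup\{b\}$ and the labels of $B_0$.*

*Proof.* For (a), add the relevant bits modulo two. For (b), choose in each $A\in\mathcal A_b$ a member $a\notin B_0\cup\{b\}$. Flip $y_b$ together with all the chosen bits $s_{b,A,a}$. This is an involution on keys that preserves everything given. ∎

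To obtain total classes we use the construction of [6, 18]. The *completion* of a partial class gives every concept, outside its domain, a new label that identifies that concept.

**Lemma 6.2.** *The completion of a partial binary class of dimension at most $d$, where $d\ge1$, has DS dimension at most $d$.*

*Proof.* Consider a pseudo-cube on at least two coordinates. Suppose one of its vectors contains an identifying label. Its neighbor in another coordinate contains the same label, so both come from the same concept, which is impossible. The pseudo-cube is therefore binary, and hence a full cube of the partial class. ∎

A sample realizable by the partial class is realizable by its completion, so lower bounds transfer.

### 6.2 Proof of Theorem 4.3

Let the edges have size $r$, and order each one arbitrarily. Take $M=3r|V|$ and $B=[M]^r$. Call the entries of a base its *names*. The authorized sets of $b$ are:

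- the pairs $\{b,b'\}$ in which $b'\ne b$ shares a name with $b$;
- the sets of $d+1$ bases, including $b$, of which no two share a name.

Any $d+1$ distinct instances in the domain of one concept have distinct bases. Either two of them share a name or none do. In both cases Lemma 6.1(a) determines one of their labels. The dimension is therefore at most $d$.

Draw a uniform key. Independently, let the $\omega_v$ be i.i.d. uniform on $[M]$, and set $X_e=x_s(\omega_e)$. For each key this is an opaque sample, with $P$ uniform on the concept's domain.

With probability at least $1-r|V|/M=2/3$, the test base $b$ shares no name with any training base. Also, no $d$ training bases are pairwise free of shared names, since their edges would form a matching of size $d>\nu$. On this event Lemma 6.1(b) applies, and every learner errs with conditional probability at least $1/2$.

The expected error, averaged over keys, is at least $1/3$. Some key attains this bound. Lemma 6.2 gives the total version. ∎

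In this construction the objects are i.i.d., and their values are visible in the instances. The learner lacks only the map $x_s$, which it would need in order to recombine them.

### 6.3 Proof of Theorem 4.4

**The Class.** For $L>k$, let $\mathcal T_L$ be the family of $(k+1)$-subsets of $\mathbb Z_L$ that contain $0$. Put
$$M=3|\mathcal T_L|\binom L{k+1},\qquad B_L=[M]^{\mathcal T_L}.$$
Call two bases *adjacent*, written $b\sim b'$, if there is a shift $z\in\mathbb Z_L$ such that
$$b_\tau=b'_{\tau-z}\qquad\text{for every }\tau\in\mathcal T_L\text{ containing }z.$$
Adjacency is reflexive and symmetric. It has the following property:
$$b^0\sim b^1\sim\dots\sim b^k\quad\Longrightarrow\quad b^0\text{ and }b^k\text{ share a name}.\tag{3}$$
To see this, let the shifts be $z_1,\dots,z_k$. Choose $\tau\in\mathcal T_L$ containing their $k$ partial sums. Then
$$b^0_\tau=b^1_{\tau-z_1}=\dots=b^k_{\tau-z_1-\dots-z_k}.$$
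In particular, adjacent bases share a name.

The authorized sets of $b$ are:

- the pairs $\{b,b'\}$ in which $b'\ne b$ shares a name with $b$;
- the sets $\{b,b',b''\}$ of three distinct bases with $b'\not\sim b''$.

Among three distinct bases, either two share a name or no two are adjacent. The resulting partial class therefore has dimension at most two.

Take the union of these classes over all $L>k$, on disjoint instance sets. A shattered set lies in the domain of one concept, so the union also has dimension at most two. Our class is its completion.

**Part (b).** Take $L=N$. Create one vertex for each $(k+1)$-subset of $\mathbb Z_L$, carrying an independent uniform name. Edge $i\in\mathbb Z_L$ consists of the subsets containing $i$. This hypergraph is read-$(k+1)$.

Example $i$ has instance $x_s(b^i)$, where $b^i_\tau=\omega_{\tau+i}$. Each $b^i$ is uniform on $B_L$, and $b^i\sim b^j$ with shift $j-i$. With probability at least $2/3$, the test base shares no name with the training bases. On this event the observed bases contain none of its authorized sets. Lemma 6.1(b) and averaging over keys give expected error at least $1/3$.

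**Part (a).** If a training label identifies the target, the learner outputs the target. Otherwise it copies the label of an identical training instance, or decodes the test label by Lemma 6.1(a), whenever one of these is possible.

Call two instances *linked* if both lie in the target's original domain and their bases are adjacent. A mistake requires both of the following events:

- $\mathcal E_1$: every two training examples are linked;
- $\mathcal E_2$: the test instance and the first training instance are not two points of that domain with a shared name.

Indeed, if no training label identifies the target and $\mathcal E_1$ fails, two training bases are nonadjacent, and the learner is correct on the whole original domain. If $\mathcal E_2$ fails, it is correct on the test instance. This leaves one exception to the claim, namely the event $\mathcal E_0$ that the test instance lies outside the original domain while all training instances lie inside. We bound $\mathcal E_0$ separately.

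If the mass outside the domain is $p$, Fact 2.1 gives
$$\Pr(\mathcal E_0)\le pe^{-pN/k}\le\frac{k}{eN}.$$

Let $q$ be the probability that a uniformly random pair of distinct training examples is not linked. Each vertex affects at most $k(N-1)$ pairs. Fact 2.1, with weight $1/(k(N-1))$ on every pair, gives
$$\Pr(\mathcal E_1)\le e^{-qN/(2k)}.\tag{4}$$

We next show that
$$\Pr(\mathcal E_2)\le kq.\tag{5}$$
Choose edges $e_0,\dots,e_k$ at distinct, uniformly random positions in the edge list. Let $\omega^1$ have the law of $\omega$. For $1\le t<k$, obtain $\omega^{t+1}$ from $\omega^t$ by keeping the variables in $e_t$ and resampling the rest. Set
$$Z_0=g_{e_0}(\omega^1_{e_0}),\qquad Z_t=g_{e_t}(\omega^t_{e_t})\quad(1\le t\le k).$$
The instances $Z_{t-1}$ and $Z_t$ are two examples generated from $\omega^t$. They fail to be linked with probability $q$. By (3), with probability at least $1-kq$, the endpoints $Z_0,Z_k$ lie in the domain and share a name.

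Given the edges, $Z_k$ depends on $\omega^1$ only through $e_1\cap\dots\cap e_k$. This set is disjoint from $e_0$, because the hypergraph is read-$k$. So $Z_0$ and $Z_k$ are independent draws from $P$, which proves (5).

It remains to combine the bounds. For $N\le8$ and $k\ge2$, the claimed error bound exceeds one. For $k=1$, the examples are i.i.d. Given $N+1$ i.i.d. examples, at most two are mispredicted from the others: among any three in the original domain one is decodable from the other two, and if any lies outside it, at most one example is mispredicted. The error is then at most $2/(N+1)\le2\log N/N$.

Now let $k\ge2$ and $N\ge9$. Put $z=qN/(2k)$ and $z_0=\log N-1$. If $z\le z_0$, then (5) is at most $2k^2z_0/N$. If $z>z_0$, then (4) is at most $e/N\le2k^2z_0/N$. The expected error is therefore at most
$$\frac{k}{eN}+\frac{2k^2(\log N-1)}N\le\frac{2k^2\log N}N.\qquad∎$$

## 7 Related Work

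**Learning from Shared Objects.** The closest work is that of Wang, Guo and Ramon [23], from which we take the hypergraph model and the use of fractional matchings. Its concentration bounds are related to Finner's inequality [10] and to tail bounds for read-$k$ families [12]. Weighted risk minimization for pairs is refined in [24].

Another line uses dependency graphs and fractional colorings [16, 21, 20], surveyed in [25]. Zhang et al. [26] prove stability bounds under graph dependence and ask whether knowing a dependency hypergraph permits tighter generalization bounds. None of these works gives guarantees in terms of the DS dimension.

**Multiclass and Partial Concept Classes.** The i.i.d. theory is developed in [6, 7, 3, 19, 1]. We use it through weak learners and the passage from boosting to compression [11, 8]. Selecting a concept by a regularizer that depends on unlabeled data and on the test instance appears in Asilis et al. [2]. Secret sharing was used in a different multiclass lower bound by Jafar, Asilis and Dughmi [15].

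**Other Forms of Dependence.** High-arity PAC learning [4] assumes that all tuples of the sampled objects are labeled. Theorem 4.1 needs labels only on the edges of an arbitrary hypergraph. Uniform laws over product spaces are studied in [14]. Dagan et al. [5] show that compression schemes generalize under Dobrushin's condition. That condition limits the strength of each interaction, whereas a single shared object can make two examples strongly dependent.

## 8 Conclusion

We determined, up to logarithmic factors, the realizable sample complexity of multiclass and partial concept classes from networked examples. A learner that can recombine objects attains the fractional matching number as its effective sample size, up to these factors and without uniform convergence. A learner that cannot must pay an additive term linear in the arity. For unbounded arity, its learnable classes form a strict hierarchy that the DS dimension does not detect.

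## A Proofs and Details

### A.1 Proofs of Lemmas 2.2 and 2.4

**Lemma 2.2.** Write $w(R)=\sum_{e\in R}w_e$. Fact 2.1 with $F_e=\exp(-\xi_e)$ gives
$$\mathbb E\exp\Big(-\sum_{e\in R}w_e\xi_e\Big)\le\big(1-(1-e^{-1})q\big)^{w(R)}\le e^{-qw(R)/2}.$$
Markov's inequality finishes the proof. ∎

**Lemma 2.4.** Give each example the weight $256^a$, where $a$ is the number of voters chosen so far that misclassify it. By the definition of $m$, some multiset of $m$ examples yields a voter of weighted error at most $1/256$. Adding this voter multiplies the total weight by at most two.

After $T$ rounds the average weight is at most $2^T$. An example misclassified at least $T/4$ times has weight at least $4^T$. Such examples form at most a $2^{-T}$ fraction of the list. ∎

### A.2 Proof of Lemma 5.2

There are finitely many tuples, and each $\Phi_t$ has law $P$. Hence $c^*\in\mathcal H_\Phi$ almost surely.

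Write $\gamma=\gamma_j\le1$ and $\lambda=\gamma/3$. Swap the two instances of each pair $(\Phi_{t_i^+},\Phi_{t_i^-})$ independently with probability $1/2$. By Lemma 5.1(b), their joint law is unchanged. The family $\mathcal F(c^*,K)$ is also unchanged, since it depends only on the multiset of labeled instances.

Condition on the instances before swapping, and fix $h$ in this family. The expectation over the swaps of
$$\exp\big(\lambda n[D^-(h,c^*)-(1+\gamma)D^+(h,c^*)]\big)$$
is a product over pairs. A pair on which $h$ makes zero or two mistakes contributes at most one. A pair with one mistake contributes
$$\frac{e^\lambda+e^{-\lambda(1+\gamma)}}2=e^{-\lambda\gamma/2}\cosh\big(\lambda(1+\gamma/2)\big)\le\exp\Big(-\frac{\lambda\gamma}2+\frac{9\lambda^2}8\Big)\le1.$$
Let $M$ be the maximum in the definition of $\operatorname{pen}_j(c^*)$. Summing over $h$, with one more term for the positive part, gives $\mathbb Ee^{\lambda nM}\le1+e^\Lambda$. By Jensen's inequality, $\mathbb EM\le(\Lambda+1)/(\lambda n)$. ∎

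### A.3 Proof of Corollary 4.5

**Upper Bounds.** Take $m=C_0d$. Any $u\le N/(km)$ is available. For transparent samples, Theorem 4.1 gives expected error at most $C\log(2r)\log^2u/u$, which yields the stated bound.

For opaque samples with $u\ge8r$, integrating the tail in Theorem 4.2 gives expected error at most
$$Cu^{4r/u-1}\log^2u.\tag{6}$$
Choose an absolute constant $C_1$ such that $Cu^{-1/2}\log^2u\le\varepsilon$ whenever $u\ge C_1\varepsilon^{-3}$. Now take
$$u=C_2\big(r\log(1/\varepsilon)+\varepsilon^{-1}\log^2(1/\varepsilon)\big),\qquad C_2\ge8.$$
If $u\ge C_1\varepsilon^{-3}$, then (6) is at most $\varepsilon$. Otherwise $\log u=O(\log(1/\varepsilon))$ and $u^{4r/u}=O(1)$, with constants independent of $C_2$. Then (6) is at most $\varepsilon$ once $C_2$ is large enough.

If $\varepsilon\ge r^{-a}$, take $u=C_ar$ with $C_a\ge8/(1-a)$. Then (6) is at most $r^{-a}\cdot Cu^{-(1-a)/2}\log^2u$. This is at most $r^{-a}$ for large enough $C_a$.

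**The Lower Bound $kd/\varepsilon$.** Use $n=\lceil N/k\rceil$ disjoint edges, each repeated at most $k$ times. Let features take $d$ values, and let the class consist of all binary functions of the first feature. The sample is transparent and amounts to $n$ i.i.d. examples.

We apply the standard argument of [9]. Let $n'=\max(n,d)$. Give $d-1$ feature values mass $1/n'$ each and independent uniform labels. Each is unseen with probability at least $1/4$, so the expected error is at least $(d-1)/(8n')$. For $\varepsilon\le1/20$, this forces $n\ge(d-1)/(8\varepsilon)$. Hence $N=\Omega(kd/\varepsilon)$ in both models.

**The Lower Bound $kdr$.** Take $d-1$ disjoint clique designs with $r+1$ edges each, and repeat every edge $\lfloor k/2\rfloor$ times. The result is $r$-uniform and read-$k$. It has matching number $d-1$ and $(d-1)(r+1)\lfloor k/2\rfloor$ edges. Theorem 4.3 gives expected error at least $1/3$, so $N_{\rm op}=\Omega(kdr)$. ∎
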